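# Fully Quantized Distributed Path Following: Optimal Communication in a Sublinear Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunstner [2017] showed that $M$ machines can minimize a smooth, strongly convex average in dimension $D$ at a linear rate by broadcasting quantized gradient differences. The communication of that method is of optimal order only for a bounded condition number $\kappa$. We give a fully quantized method that reaches relative distance $\epsilon$ from the minimizer in $\tilde O(D^{3/4})\log(1/\epsilon)$ rounds, where $\tilde O$ hides powers of $\log(\kappa MD)$. For $M\ge\tilde\Omega(D^3)$ and small $\epsilon$, it sends $O(MD\log(1/\epsilon))$ bits, with an absolute constant. When $D$ and $\log\kappa$ are $M^{o(1)}$, it sends $(1+o(1))MD\log_2(1/\epsilon)$ bits. A lower bound for arbitrary protocols shows that both the order and the leading constant are optimal.

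## 1 Introduction

We study the problem

$$x^*=\arg\min_{x\in\mathbb R^D} f(x),\qquad f=\frac1M\sum_{m=1}^M f_m,$$

where the convex function $f_m$ is known only to machine $m$. Communication has two costs: the bits that are sent and the rounds spent waiting for them.

Our starting point is Theorem 12 of Kunstner [2017]. Each machine quantizes the difference between its gradient and a shared memory, and convergence is linear if the relative variance of the quantizer is $O(1/\kappa)$. For constant $\kappa$, this needs only $O(D\log(1/\epsilon))$ bits per machine. Later accelerated methods extend this range to $\kappa\lesssim M$, and use at least $\sqrt\kappa$ rounds. Cutting-plane methods avoid $\kappa$, but their published guarantees need about $D^2$ bits per machine and at least $D$ sequential steps.

We show that, with enough machines, one method can have three properties at once:

- it depends on $\kappa$ only through $\log\kappa$;
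- its number of rounds is sublinear in $D$;
- its number of bits is optimal, down to the leading constant.

The method follows a path of Gaussian distributions that contract around $x^*$. It applies Kunstner's feedback rule in the coordinates of the current Gaussian.

Section 2 fixes the assumptions and proves the facts about Gaussian smoothing that we need.

Section 3 defines the communication model and reviews earlier results.

Section 4 presents the method and its analysis.

Section 5 lists limitations and open questions.

Appendix A proves the lower bound, and Appendix B states the standard inequalities used in the proofs.

## 2 Background on Convex Optimization

### 2.1 Problem definition

**Definition 1** (Problem class)**.** *Each $f_m:\mathbb R^D\to\mathbb R$ is convex with a $\beta$-Lipschitz gradient, $f$ is $\alpha$-strongly convex, $\kappa=\beta/\alpha$ and $M\ge2$. All machines know $\alpha$, $\beta$, a point $x_0$, a radius $R\ge\|x_0-x^*\|$, and vectors $G^{(m)}$ with $\|G^{(m)}-\nabla f_m(x_0)\|\le\beta R$.*

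Kunstner assumes that the initial gradients are known exactly. This is the special case $G^{(m)}=\nabla f_m(x_0)$ and $R=\|\nabla f(x_0)\|/\alpha$. There, $\|x-x^*\|\le\epsilon R$ implies $f(x)-f^*\le\kappa^2\epsilon^2(f(x_0)-f^*)$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for Schatten norms, and $\|\cdot\|_F$ for the Frobenius norm. The vectors $\xi,\zeta$ are independent standard Gaussians. Hessians exist almost everywhere, which suffices for Gaussian expectations. Set

$$L=L_0+\lceil\log(\kappa MD)\rceil,$$

where $L_0$ is a sufficiently large absolute integer. All constants in $O(\cdot)$ are absolute and independent of $L_0$. A term $O(1/L)$ can therefore be made smaller than any fixed constant.

### 2.2 Gaussian smoothing

**Definition 2** (Regular and admissible functions)**.** *A function $Y\ge0$ is regular if $(\mathbb EY^2)^{1/2}\le e^L\,\mathbb EY$ under every nondegenerate Gaussian law. A function $h$ with Lipschitz gradient is admissible if $P\preceq\nabla^2h\preceq\kappa P$ almost everywhere, for some fixed $P\succ0$.*

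If $h$ is admissible, then $v^\top\nabla^2h\,v$ is regular for every $v$. Admissibility is preserved by invertible affine changes of variable.

**Lemma 3** (Correlation with a quadratic)**.** *Let $Y(\xi)\ge0$ satisfy $\mathbb EY\le a$ and $(\mathbb EY^2)^{1/2}\le e^La$. For every polynomial $W(\xi)$ of degree at most two,*

$$\mathbb E[Y|W|]\le6La\,(\mathbb EW^2)^{1/2}.$$

**Proof:** Apply Hölder's inequality with $p=2L$ and its conjugate $p'$. Interpolation between the first two moments gives $(\mathbb EY^{p'})^{1/p'}\le a^{1-1/L}(e^La)^{1/L}=ea$. Trick 17 gives $(\mathbb E|W|^p)^{1/p}\le2L(\mathbb EW^2)^{1/2}$. □

The next lemma is a variant of the Hessian stability of Gaussian convolutions used by Jambulapati et al. [2024].

**Lemma 4** (Stability)**.** *If $Y$ is regular and $\rho=\|u\|+\|\Delta\|_F\le1/2$, then $\mathbb EY(u+(I+\Delta)\xi)$ is within a factor $e^{18L\rho}$ of $\mathbb EY(\xi)$.*

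**Proof:** Let $B_s=I+s\Delta$ and $y(s)=\mathbb EY(su+B_s\xi)$. Differentiating the Gaussian density gives $y'(s)=\mathbb E[Y(su+B_s\xi)W_s]$, where

$$W_s=\xi^\top B_s^{-1}(u+\Delta\xi)-\operatorname{tr}(B_s^{-1}\Delta).$$

Since $\mathbb EW_s^2\le9\rho^2$, Lemma 3 gives $|y'|\le18L\rho\,y$. □

**Lemma 5** (Curvature in matrix directions)**.** *Let $h$ be admissible, and suppose that $\mathcal H=\nabla^2h(\xi)$ satisfies $\mathbb E\mathcal H\preceq2I$. For every $D\times D$ matrix $V$,*

$$Q(V):=\mathbb E[(V\xi)^\top\mathcal HV\xi]=O(L^3\|V\|_{4/3}^2).$$

**Proof:** The tensor $\mathbb E[\mathcal H_{ij}(\xi_k\xi_l-I_{kl})]$ is the fourth derivative of $u\mapsto\mathbb Eh(u+\xi)$ at $0$, so it is fully symmetric. Exchanging $j$ and $k$ gives

$$Q(V)=\operatorname{tr}(V^\top\mathbb E[\mathcal H]V)+\mathbb E\big[\operatorname{tr}(V\mathcal H)\,(\xi^\top V\xi-\operatorname{tr}V)\big].$$

Take a singular value decomposition $V=\sum_i\sigma_ia_ib_i^\top$ with decreasing $\sigma_i$. Then

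$$|\operatorname{tr}(V\mathcal H)|\le\tfrac12\sum_i\sigma_i(a_i^\top\mathcal Ha_i+b_i^\top\mathcal Hb_i).$$

The right side is regular and has mean at most $2\|V\|_1$. The variance of $\xi^\top V\xi$ is at most $2\|V\|_F^2$. Lemma 3 therefore gives $Q(V)=O(L\|V\|_1\|V\|_F)$.

Split $V$ into $O(L)$ blocks $V_j$, where $V_j$ contains the indices $2^j\le i<2^{j+1}$. Since $\sigma_i\le i^{-3/4}\|V\|_{4/3}$, each block satisfies $\|V_j\|_1\|V_j\|_F\le\|V\|_{4/3}^2$. The triangle inequality for the seminorm $\sqrt Q$ finishes the proof. □

**Lemma 6** (Effect of a small move)**.** *Let $h$ be admissible, $\Delta$ symmetric, and $\|u\|+\|\Delta\|_F\le L^{-2}$. For $s\in[0,1]$, put*

$$X_s=su+(I+s\Delta)\xi,\qquad g_s=\mathbb E\nabla h(X_s),\qquad H_s=\mathbb E\nabla^2h(X_s),$$

$$\Gamma=H_1(I+\Delta)-H_0,\qquad \nu^2=\int_0^1\mathbb E\big[(u+\Delta\xi)^\top\nabla^2h(X_s)(u+\Delta\xi)\big]ds.$$

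*If $\|H_0-I\|\le2/L$, then:*

*(a) $\|H_s-I\|=O(1/L)$;*

*(b) $\nu^2=\langle g_1-g_0,u\rangle+\langle\Gamma,\Delta\rangle$;*

*(c) $\nu=O(\|u\|+L^{3/2}D^{1/4}\|\Delta\|_F)$, $\ \|g_1-g_0\|=O(\nu)$ and $\|\Gamma\|_4=O(L^{3/2}\nu)$.*

**Proof:** Part (a) is Lemma 4 applied to $v^\top\nabla^2h\,v$.

Consider the positive semidefinite form

$$\mathcal Q\big((v,V),(v',V')\big)=\int_0^1\mathbb E\big[(v+V\xi)^\top\nabla^2h(X_s)(v'+V'\xi)\big]ds.$$

Gaussian integration by parts gives $\mathbb E[\nabla h(X_s)\xi^\top]=H_s(I+s\Delta)$. Integrating $\frac{d}{ds}\nabla h(X_s)$ then yields

$$\mathcal Q\big((u,\Delta),(v,V)\big)=\langle g_1-g_0,v\rangle+\langle\Gamma,V\rangle.\tag{1}$$

This proves (b).

By (a), the $\mathcal Q$-seminorm of $(v,0)$ is $O(\|v\|)$. That of $(0,V)$ is $O(L^{3/2}\|V\|_{4/3})$, by Lemma 5 applied to $y\mapsto h(su+(I+s\Delta)y)$ and the matrix $(I+s\Delta)^{-1}V$. The bound on $\nu$ follows because $\|\Delta\|_{4/3}\le D^{1/4}\|\Delta\|_F$. The other two bounds follow from (1), Cauchy–Schwarz, and the duality of $\|\cdot\|_4$ and $\|\cdot\|_{4/3}$. □

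## 3 Previous Work on Quantization

### 3.1 Distributed problem definition

We use a synchronous broadcast model. In each round, every machine either broadcasts a message or stays silent. Its action depends on its function, its random bits and the earlier rounds.

The cost of a round is the length of a prefix-free encoding of all its messages and of who sent them. The code, and the decision to stop, depend only on earlier rounds. A broadcast is counted once. Local computation, including Gaussian integration, is free.

### 3.2 Quantization paradigm

We use the rounding that underlies the quantizer of Alistarh et al. [2017].

**Definition 7** (Stochastic rounding)**.** *For $a\in\mathbb R$, $Q_\theta(a)$ is one of the two multiples of $\theta$ adjacent to $a$, drawn so that $\mathbb EQ_\theta(a)=a$.*

The error is at most $\theta$, the variance is at most $\theta|a|$, and $\mathbb E|Q_\theta(a)|=|a|$. All roundings are independent. A value $j\theta$ is sent as $|j|$ identical *tokens*, so zeros are not sent.

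### 3.3 Earlier results

The method QDGD-F of Kunstner [2017] updates the memory by

$$G^{(m)}\leftarrow G^{(m)}+Q\big(\nabla f_m(x)-G^{(m)}\big),$$

with a quantizer of relative variance $b=O(1/\kappa)$. DIANA [Mishchenko et al., 2019] allows every $b$, and ADIANA [Li et al., 2020] adds acceleration. He et al. [2023] show that ADIANA needs $\tilde O(b+(1+b/\sqrt M)\sqrt\kappa)\log(1/\epsilon)$ rounds, and that this is optimal for linear-span methods in high dimension. The best resulting communication is $\tilde O(D(M+\sqrt{M\kappa}))\log(1/\epsilon)$.

Tsitsiklis and Luo [1987] introduced quantized cutting planes for this problem. Ghadiri et al. [2024, Theorem 1.13] obtain $\tilde O(MD^2\log(1/\epsilon))$ broadcast bits for Lipschitz convex functions. Alistarh and Korhonen [2021] prove a lower bound of order $MD\log(1/\epsilon)$ for point-to-point messages, and match it for constant $\kappa$.

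Quantized second-order methods [Alimisis et al., 2021, Islamov et al., 2021] reduce the effect of $\kappa$, under further assumptions on the functions or the starting point. Methods based on isotropic smoothing [Scaman et al., 2018, Bubeck et al., 2019] use a number of rounds that is sublinear in $D$ but polynomial in $1/\epsilon$.

### 3.4 Issue for ill-conditioned problems

At distance $\rho$ from $x^*$, a local gradient can differ from its value at $x^*$ by $\beta\rho$, while $\|\nabla f\|$ can be as small as $\alpha\rho$. Euclidean quantization must bridge this factor $\kappa$. A fixed preconditioner does not remove it, because the Hessian can change abruptly. We need coordinates that change slowly and in which the local gradients stay controlled.

## 4 Main Contribution

Consider first a quadratic $f$ with Hessian $H$, and let $S=(tH)^{-1/2}$. The Gaussian $x^*+S\xi$ has expected error $D/(2t)$, and $tS^\top\nabla f$ is the natural way to scale its gradients. Multiplying $t$ by four halves the width of the Gaussian and doubles $tS$. A gradient stored to unit precision in these coordinates thus needs $D$ more bits per halving, whatever $H$ is. We recover this behavior for general $f$ by replacing $H$ with the average Hessian under the Gaussian itself.

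### 4.1 Distributed quantized path-following algorithm

The method runs in stages. A stage with integer target $n\le L^2$ divides $R$ by $2^n$. Within a stage, we translate and rescale so that $x_0=0$, $R=\beta=1$ and $\alpha=1/\kappa$.

Let $F_t(x)=tf(x)+\frac12\|x\|^2$, which is admissible. An *iterate* is a triple $(t,c,S)$ with $S$ invertible. For $X=c+S\xi$, define

$$g=S^\top\mathbb E\nabla F_t(X),\qquad A=S^\top\mathbb E[\nabla^2F_t(X)]S,$$

$$\mu_m=\mathbb E\nabla f_m(X),\qquad A_m=\tfrac tMS^\top\mathbb E[\nabla^2f_m(X)]S.$$

Machine $m$ can compute $\mu_m$ and $A_m\succeq0$.

The algorithm keeps $g\approx0$ and $A\approx I$ while $t$ grows. These are the stationarity conditions of Gaussian variational inference [Opper and Archambeau, 2009]. We control $A$ with a hyperbolic cosine potential, an idea from interior-point methods [Cohen et al., 2019]. Sampling inside such methods appears in van den Brand et al. [2020], and sampling around a rarely refreshed memory is the idea of SVRG [Johnson and Zhang, 2013].

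Fix a refresh ratio $q\in[2,M]$, and set

$$\lambda=L^2,\quad\delta=L^{-6},\quad r=\frac{L^{-8}}{D^{1/4}},\quad\eta=\frac{L^{-9}}{D^{3/4}},\quad\theta=\frac{L^{-16}}{qD^{3/2}},\quad\theta'=\frac{L^{-15}}{\sqrt D}.$$

A tilde marks a quantity at the iterate of the last refresh. Both the current and the tilde iterate start at $(t_0,0,I)$, where $t_0=\delta/(2\sqrt D)$.

**Algorithm 1: Refresh of the memory**

Let $U\operatorname{diag}(\sigma_i)V^\top$ be a singular value decomposition of the shared matrix $T=tS^\top(\tilde t\tilde S^\top)^{-1}$. Every machine takes part, so no sender identities are needed.

1. Machine $m$ sends $k_m=1+\lceil\|\tilde t\tilde S^\top(\mu_m-G^{(m)})\|\rceil$, using $O(1+\log k_m)$ bits.
2. It rounds each coordinate of $z_m=U^\top tS^\top(\mu_m-G^{(m)})$ to the nearest multiple of $D^{-1/2}$, and sends the result $\hat z_m$. Since $|z_{m,i}|\le\sigma_ik_m$, coordinate $i$ takes $\lceil\log_2(2\sqrt D\sigma_ik_m+2)\rceil$ bits.
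3. All machines set $G^{(m)}\leftarrow G^{(m)}+(tS^\top)^{-1}U\hat z_m$ and $(\tilde t,\tilde c,\tilde S)\leftarrow(t,c,S)$.

This maintains

$$\|\tilde t\tilde S^\top(\tilde\mu_m-G^{(m)})\|\le1.\tag{2}$$

The bound also holds initially, since $t_0(1+\sqrt D)\le1$.

**Algorithm 2: One attempt at a stage**

**While** $t<2^{10}4^n\kappa^3D$:

1. *Refresh.* If $t\ge q\tilde t$, run Algorithm 1.
2. *Sample, in one round.* Machine $m$ does the following, and includes its identity in every token.
   - It applies $Q_\theta$ to each coordinate of $v_m=\frac tMS^\top(\mu_m-G^{(m)})$, obtaining $\hat v_m$. A token contains a coordinate and a sign.
   - It applies $Q_{\theta'}$ to each eigenvalue of $A_m$. A token contains a unit vector $\hat e$ within $\delta/(12D)$ of the eigenvector. Let $\hat A_m$ be the sum of $\theta'\hat e\hat e^\top$ over these tokens.
3. *Estimate.* With $\bar G=\frac1M\sum_mG^{(m)}$, set
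$$\hat g=S^\top(c+t\bar G)+\sum_m\hat v_m,\qquad\hat A=S^\top S+\sum_m\hat A_m.$$
4. *Step.* Set
$$\Delta=-r\,\frac{\sinh(\lambda(\hat A-I))}{\|\cosh(\lambda(\hat A-I))\|_F},\qquad(t,c,S)\leftarrow\big((1+\eta)t,\ c-S\hat g,\ S(I+\Delta)\big).$$

**Verify.** Run Algorithm 1. Each machine reports in one bit whether $\|G^{(m)}-\nabla f_m(c)\|\le2^{-n}/(2\kappa)$. Accept $c$ if all say yes and $\|\bar G\|\le2^{-n}/(2\kappa)$.

An attempt that is rejected, or exceeds the budget (5) below, is repeated from the input of the stage.

### 4.2 Convergence proof

We first show that accurate estimates keep the iterates on the path. We then show that such estimates are cheap on the path.

**Definition 8** (Centered iterate)**.** *Let $c_*$ minimize $c\mapsto\mathbb EF_t(c+S\xi)$, and let $A_*$ be the matrix $A$ at $(t,c_*,S)$. The iterate $(t,c,S)$ is centered if*

$$\|S^{-1}(c-c_*)\|\le\delta\qquad\text{and}\qquad\Phi:=\operatorname{tr}\cosh(\lambda(A_*-I))\le2D.$$

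For a centered iterate, $\|A_*-I\|\le\log(4D)/\lambda\le1/L$. Lemma 6(a) then gives $\|A-I\|=O(1/L)$.

The first iterate is centered. Indeed, $\|A_*-I\|\le t_0$, and strong convexity gives $\|c_*\|\le t_0\|\mathbb E\nabla f(\xi)\|\le t_0(1+\sqrt D)\le\delta$.

**Lemma 9** (Position of a centered iterate)**.** *A centered iterate satisfies $\|S\|^2\le2/(1+t/\kappa)$ and $\|c_*\|\le3\sqrt D$. If $t\ge\kappa$, it also satisfies $\|c-x^*\|\le4\sqrt{\kappa D/t}$.*

**Proof:** The first claim follows from $(1+t/\kappa)S^\top S\preceq A_*\preceq2I$.

Let $x_t$ minimize $F_t$. Comparing the values at $x_t$ and $x^*$ gives $\|x_t\|\le\|x^*\|\le1$. Since $\nabla F_t(x^*)=x^*$, strong convexity gives $\|x_t-x^*\|\le\kappa/t$.

For $X=c_*+S\xi$ we have $\mathbb E\nabla F_t(X)=0$. Hence

$$(1+t/\kappa)\|c_*-x_t\|^2\le\mathbb E\langle\nabla F_t(X),X-x_t\rangle=\operatorname{tr}A_*\le2D.$$

The other claims follow from the triangle inequality. □

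**Lemma 10** (One step preserves centering)**.** *If the iterate is centered, $\|\hat g-g\|\le\delta/4$ and $\|\hat A-A\|_4\le\delta$, then the next iterate is centered.*

**Proof:** Write

$$w=S^{-1}(c-c_*),\qquad K=A_*-I,\qquad\hat K=\hat A-I,\qquad B=I+\Delta,$$

and let $N=\|\cosh\lambda K\|_F$ and $\hat N=\|\cosh\lambda\hat K\|_F$. Note that $\|\Delta\|_F^2=r^2(1-D/\hat N^2)$ and $\eta\sqrt D=r/L$.

**Accuracy of the step.** Apply Lemma 6 to $h(y)=F_t(c_*+Sy)$ and the move $(w,0)$. Part (a) gives $\|g-w\|=O(\delta/L)$, so $\|w-\hat g\|\le\delta/3$. Part (c) gives $\|A-A_*\|_4=O(L^{3/2}\delta)$, so $\lambda\|\hat K-K\|_4=O(L^{-5/2})$.

Put $\Delta_0=-r\sinh(\lambda K)/\hat N$. Trick 20 yields

$$N/\hat N=1+O(L^{-5/2}),\qquad\|\Delta-\Delta_0\|_{4/3}=O(rL^{-5/2}).\tag{3}$$

**Movement of the center.** In the same coordinates, the next objective is

$$h^+(y)=(1+\eta)h(y)-\tfrac\eta2\|c_*+Sy\|^2.$$

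Its mean gradient and mean Hessian under $\xi$ are

$$g_0=-\eta S^\top c_*,\qquad H_0=A_*+\eta(A_*-S^\top S).$$

By Lemma 9, both $\|g_0\|$ and $\|H_0-A_*\|_F$ are $O(r/L)$.

Let $\psi(u)=\mathbb Eh^+(u+B\xi)$. Lemma 6(c), applied to $h^+$ and the move $(0,\Delta)$, gives

$$\|\nabla\psi(0)\|=O(L^{3/2}D^{1/4}r)=O(\delta/\sqrt L).$$

By Lemma 6(a), $\nabla^2\psi\succeq I/2$ on the ball of radius $\delta$. The minimizer $u$ of the convex function $\psi$ therefore satisfies $\|u\|\le\delta/3$.

The next exact center is $c_*+Su$. The next value of $w$ is thus $B^{-1}(w-\hat g-u)$, which has norm at most $\delta$.

**Change of the Hessian.** Apply Lemma 6 to $h^+$ and the move $(u,\Delta)$, for which $g_1=0$. The next value of $A_*$ is $BH_1B=H_0+\Gamma+\Delta H_1B$. Its increment $J=BH_1B-A_*$ is symmetric and satisfies

$$\|J-\Gamma-\Delta\|_F=O(r/L),\qquad\|J\|_4=O(L^{3/2}\nu+r).$$

Since $\nu=O(\delta)$, we have $\lambda\|J\|=O(1/L)$.

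We also have $\nabla^2h^+\succeq S^\top S$, so $\|Su\|\le\nu$ and

$$|\langle g_0,u\rangle|=\eta|\langle c_*,Su\rangle|\le3r\nu/L.$$

Lemma 6(b) now gives $\langle\Gamma,\Delta\rangle\ge\nu^2-3r\nu/L$. Combining this with (3) and Hölder's inequality,

$$\langle\Delta_0,J\rangle\ge\nu^2+\|\Delta\|_F^2-O\Big(\frac{r\nu+r^2}L\Big)\ge\frac{\nu^2}2+\|\Delta\|_F^2-O\Big(\frac{r^2}L\Big).\tag{4}$$

**Bounding the potential.** Let $\Phi^+$ be the next value of $\Phi$. Then

$$\begin{aligned}
\Phi^+-\Phi&\overset{(i)}\le\lambda\langle\sinh\lambda K,J\rangle+\lambda^2N\|J\|_4^2\\
&\overset{(ii)}\le-\frac{\lambda\hat N}r\Big(\langle\Delta_0,J\rangle-2r\lambda\|J\|_4^2\Big)\\
&\overset{(iii)}\le-\lambda\hat Nr\Big(1-\frac D{\hat N^2}-O(1/L)\Big).
\end{aligned}$$

- Step (i) is Trick 19.
- Step (ii) uses the definition of $\Delta_0$ and $N\le2\hat N$.
- Step (iii) uses (4) and $r\lambda\|J\|_4^2=O(L^{-3}(\nu^2+r^2))$.

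If $\hat N^2\ge2D$, the potential decreases. Otherwise $\Phi\le\sqrt DN\le1.5D$, and Trick 20 gives $\Phi^+\le e^{\lambda\|J\|}\Phi\le2D$. □

The next lemma addresses the issue raised in Section 3.4. Convexity of the individual $f_m$ keeps their gradients close to the memory, with only a logarithmic dependence on $\kappa$.

**Lemma 11** (Comparison of two centered iterates)**.** *Let $(\tilde t,\tilde c,\tilde S)$ and $(t,c,S)$ be centered, with $\tilde t\le t$. Each of the following is $O(DL)$:*

$$\|\tilde S^{-1}S\|,\qquad\frac{\tilde t}t\|S^{-1}\tilde S\|,\qquad\frac1M\sum_m\|\tilde tS^\top(\mu_m-\tilde\mu_m)\|,\qquad\frac1M\sum_m\|\tilde t\tilde S^\top(\mu_m-\tilde\mu_m)\|.$$

**Proof:** Let $X=c+S\xi$ and $\tilde X=\tilde c+\tilde S\zeta$. For convex $\varphi$, put

$$Y_\varphi=\langle\nabla\varphi(X)-\nabla\varphi(\tilde X),X-\tilde X\rangle,$$

and write $Y=Y_{F_{\tilde t}}$.

**The mean of $Y$.** The variable $Y$ lies between $1+\tilde t/\kappa$ and $1+\tilde t$ times $\|X-\tilde X\|^2$. Every Gaussian vector $Z$ satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. Hence $Y$ is a regular function of $(\xi,\zeta)$.

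By Lemma 4, replacing $c,\tilde c$ with the exact centers changes $\mathbb EY$ by at most a constant factor. At the exact centers, integration by parts and Lemma 9 give

$$\mathbb EY=\operatorname{tr}\big(S^\top\mathbb E[\nabla^2F_{\tilde t}(X)]S\big)+\operatorname{tr}\tilde A_*+(1-\tilde t/t)\langle c_*,c_*-\tilde c_*\rangle\le22D.$$

Thus $\mathbb EY=O(D)$ at the actual iterates.

**Two identities.** The Bregman divergence

$$\mathcal D_\varphi=\varphi(X)-\varphi(\tilde X)-\langle\nabla\varphi(\tilde X),X-\tilde X\rangle$$

lies in $[0,Y_\varphi]$. Integration by parts gives

$$\mathbb E[\mathcal D_\varphi\zeta\xi^\top]=-\tilde S^\top\mathbb E[\nabla^2\varphi(\tilde X)]S,\qquad\mathbb E[\mathcal D_\varphi\xi]=S^\top\big(\mathbb E\nabla\varphi(X)-\mathbb E\nabla\varphi(\tilde X)\big).$$

**The matrices.** For $\varphi=F_{\tilde t}$, the first expression is $-\tilde A\tilde S^{-1}S$. Apply Lemma 3 to $Y$ and $W=\langle a,\zeta\rangle\langle b,\xi\rangle$, for unit vectors $a,b$. It shows that this matrix has norm $O(DL)$. Since $\tilde A\succeq I/2$, the first claim follows.

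For the second claim, exchange $X$ and $\tilde X$, take $\varphi=F_t$, and use $Y_{F_t}\le(t/\tilde t)Y$.

**The gradients.** Take $\varphi=\tilde tf_m$. Since $Y_\varphi\le\tilde t\|X-\tilde X\|^2$, we have $(\mathbb EY_\varphi^2)^{1/2}\le\sqrt3\kappa\,\mathbb EY$. The second identity and Lemma 3, with linear $W$, give

$$\|\tilde tS^\top(\mu_m-\tilde\mu_m)\|\le6L(\mathbb EY_{\tilde tf_m}+\mathbb EY).$$

The average of $Y_{\tilde tf_m}$ over $m$ is at most $Y$, which proves the third claim. Exchanging $X$ and $\tilde X$ proves the fourth. □

**Lemma 12** (Accuracy and cost of a sampling round)**.** *Suppose that the current and tilde iterates are centered. Conditionally on the past, with probability at least $1-e^{-L^2}$, we have $\|\hat g-g\|\le\delta/4$ and $\|\hat A-A\|_4\le\delta$, and the round costs $O(q^2D^3L^{18})$ bits.*

**Proof:**

**Gradient tokens.** From $t\le q\tilde t$, (2) and Lemma 11, we get $\sum_m\|v_m\|=O(qDL)$. Hence $\sum_{m,i}|v_{m,i}|=O(qD^{3/2}L)$.

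The error $\hat g-g$ is a sum of independent mean-zero terms of norm at most $\theta$. Their total variance is $O(\theta qD^{3/2}L)=O(L^{-15})$. Apply Trick 18 to this sum and to the scalar sum $\sum_{m,i}(|\hat v_{m,i}|-|v_{m,i}|)$. Except with probability $O(D)e^{-\Omega(L^3)}$,

$$\|\hat g-g\|\le\delta/4,\qquad\sum_{m,i}|\hat v_{m,i}|=O(qD^{3/2}L).$$

There are then $O(q^2D^3L^{17})$ tokens, of $O(L)$ bits each.

**Hessian tokens.** First suppose that the eigenvectors are sent exactly. Each rounding error has norm at most $\theta'$, and the matrix variance is at most $\theta'\sum_mA_m\preceq2\theta'I$. By Trick 18, the total error has operator norm at most $\delta D^{-1/4}/2$, except with probability $O(D)e^{-\Omega(L^3)}$.

On this event, the error has Schatten 4-norm at most $\delta/2$, and the rounded eigenvalues sum to at most $3D$. Approximating the eigenvectors adds at most $3D\cdot2\delta/(12D)=\delta/2$ to the error. There are at most $3D/\theta'$ tokens of $O(DL)$ bits each, for a total of $O(D^{5/2}L^{16})$ bits. □

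**Lemma 13** (Cost of a refresh)**.** *If the current and tilde iterates are centered, the number of bits used by Algorithm 1 is at most*

$$M\log_2\frac{\det(tS)}{\det(\tilde t\tilde S)}+O(MD\log(DL)).$$

**Proof:** Lemma 11 gives $1/\sigma_i\le\|T^{-1}\|=O(DL)$. Coordinate $i$ of machine $m$ therefore takes at most $\log_2\sigma_i+O(\log(DLk_m))$ bits. By (2) and Lemma 11, the average of the $k_m$ is $O(DL)$. Sum over $i$ and $m$, and use concavity of the logarithm. □

The determinant terms telescope over a stage. This is what produces the exact leading constant.

**Theorem 14** (Convergence and communication)**.** *Consider a problem as in Definition 1, a ratio $q\in[2,M]$ and an integer $n\ge1$. Run $\lceil n/L^2\rceil$ stages whose targets sum to $n$. With probability one, the method returns a point $x$, known to every machine, such that*

$$\|x-x^*\|\le2^{-n}R.$$

*The expected number of rounds is $O(D^{3/4}L^9(n+L))$. The expected total number of bits is at most*

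$$\Big(1+O\Big(\frac{\log(DL)}{\log q}\Big)\Big)MD\,\big(n+O(L)\big)+O\big(q^2D^{15/4}L^{27}(n+L)\big).$$

**Proof:** We first treat a single stage, so that $n\le L^2$.

**Accepted points are correct.** Acceptance implies $\|\nabla f(c)\|\le2^{-n}/\kappa$, and hence $\|c-x^*\|\le2^{-n}$. It also implies $\|G^{(m)}-\nabla f_m(c)\|\le2^{-n}$. Definition 1 therefore holds at $c$ with the new radius.

**Good attempts.** An attempt has $O((n+L)/\eta)=O(D^{3/4}L^9(n+L))$ iterations, each of at most two rounds. Call it good if the event of Lemma 12 occurs at every iteration. By Lemma 10, the iterates stay centered as long as these events occur. A union bound shows that an attempt is good with probability at least $1-e^{-2L}$.

**Good attempts are accepted.** Consider the last iterate. Since $I/2\preceq A\preceq(1+t)S^\top S$, the bound (2) gives $\|\mu_m-G^{(m)}\|\le2/\sqrt t$. Smoothness and Lemma 9 give

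$$\|\mu_m-\nabla f_m(c)\|\le\|S\|_F\le\sqrt{2\kappa D/t},\qquad\|\nabla f(c)\|\le4\sqrt{\kappa D/t}.$$

Both $\|G^{(m)}-\nabla f_m(c)\|$ and $\|\nabla f(c)\|$ are thus at most $4\sqrt{\kappa D/t}\le2^{-n}/(8\kappa)$. Both tests pass.

**Bits in a good attempt.** There are $O((n+L)/\log q)$ refreshes, where we use $\log q\le L$. Let $(t,c,S)$ be the last iterate. By Lemma 9, the determinant terms of Lemma 13 sum to

$$M\log_2\frac{\det(tS)}{t_0^D}\le MD\log_2\frac{\sqrt{2\kappa t}}{t_0}=MD(n+O(L)).$$

Adding the sampling rounds and the verification bits, a good attempt costs at most

$$\mathcal B=MD(n+CL)+C(n+L)\Big(\frac{MD\log(DL)}{\log q}+q^2D^{15/4}L^{27}\Big),\tag{5}$$

for an absolute constant $C$.

**Other attempts.** We abandon an attempt once it has used more than $\mathcal B$ bits. A machine whose next message alone would exceed $\mathcal B$ sends an abort flag instead. The flag adds $O(1)$ bits to each message, which we absorb in $C$.

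Every attempt then costs $O(M\mathcal B)$ bits, and good attempts are never abandoned. The expected number of attempts that are not good is at most $2e^{-2L}$. Since $M\le e^L$, the stage costs $(1+O(e^{-L}))\mathcal B$ bits in expectation. It takes $O(1)$ attempts in expectation.

**Summing over stages.** For targets $n_j$ that sum to $n$,

$$\sum_j(n_j+CL)\le(1+C/L)n+CL.$$

Since $1/L\le\log(DL)/\log q$, the stated bounds follow. □

**Corollary 15** (Optimal communication)**.** *Let $\epsilon=2^{-n}$ with $n\ge L$. The method uses $O(D^{3/4}L^9\log(1/\epsilon))$ rounds in expectation. Its expected number of bits is:*

1. *$O(MD\log(1/\epsilon))$, if $M\ge D^3L^{29}$;*
2. *$(1+o(1))MD\log_2(1/\epsilon)$, along any sequence of problems with $\log(DL)=o(\log M)$ and $L=o(n)$.*

**Proof:** Take $q=D^{1/8}L$ in the first case and $q=M^{1/4}$ in the second. □

For $\kappa\ge3$, Theorem 16 matches the first bound up to a constant once $\epsilon\le c'M^{-2}$, for an absolute constant $c'$. It matches the second bound up to a factor $1+o(1)$. The second case allows $\kappa$ to be as large as $\exp(M^{o(1)})$.

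**Comparison with earlier methods.** Table 1 lists the guarantees at high accuracy. For $M\ge D^3L^{29}$, our bit bound is of optimal order for every admissible $\kappa\ge3$. It saves a factor of about $\sqrt{\kappa/M}$ over ADIANA when $\kappa>M$, and a factor of about $D$ over cutting planes. Our round bound improves on both when $\min(\sqrt\kappa,D)\gg D^{3/4}L^9$.

| Method | Rounds | Total bits |
|---|---|---|
| QDGD-F | $O(\kappa)$ | $\tilde O(MD\kappa)$ |
| ADIANA, $b=\sqrt M$ | $\tilde O(\sqrt M+\sqrt\kappa)$ | $\tilde O(MD+D\sqrt{M\kappa})$ |
| Cutting planes | order $D$ or more | $\tilde O(MD^2)$ |
| Corollary 15(1) | $\tilde O(D^{3/4})$ | $O(MD)$ |
| Corollary 15(2) | $\tilde O(D^{3/4})$ | $(1+o(1))MD$ |

Table 1: **Cost of halving the distance to the minimizer.**

## 5 Conclusion

Applied in the coordinates of a Gaussian path, quantized feedback reaches the information-theoretic limit without a bounded condition number, and does so in $\tilde O(D^{3/4})$ rounds per halving. With many machines, each halving costs asymptotically one bit per coordinate per machine.

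The result has several limitations.

- We prove optimality of the bits only. We do not claim that the exponent $3/4$ or the threshold $D^3$ is optimal. For few machines or small $\kappa$, earlier methods can be better.
- The powers of $L$ are large and the machines compute exact Gaussian integrals. This is a result on communication complexity, and we report no experiments.
- Silent machines send nothing in our model. Charging them one bit per round would add $O(MD^{3/4}L^9(n+L))$ bits. This is of lower order when $D\gg L^{36}$.

It would be interesting to lower the required number of machines, and to replace the Gaussian integrals by a small number of local gradient evaluations.

## Appendix

## A Lower Bound on the Communication

We adapt the reduction from averaging of Alistarh and Korhonen [2021] to broadcasts. We keep track of the leading constant, and we make the initial gradients uninformative.

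**Theorem 16** (Lower bound)**.** *There is an absolute constant $c_0>0$ such that the following holds for $\kappa\ge3$. Suppose that, on every problem of Definition 1, a randomized protocol lets machine 1 output a point within $\epsilon R$ of $x^*$ with probability at least $1-p$. Then, on some problem, its expected number of bits is at least*

$$(M-1)\Big((1-p)D\log_2\frac{c_0}{4M\epsilon}-1\Big).$$

*This holds even if the exact initial gradients are given for free.*

**Proof:**

**The instances.** After rescaling, take $\beta=3/2$, $R=2$ and $x_0=0$. Fix a unit vector $e$. Let $\chi$ be a smooth radial function, with a profile independent of $D$, that equals $1$ on the ball of radius $1/2$ and vanishes outside the ball of radius $3/4$. For $\|b_m\|\le c_0$, set

$$f_m(x)=\tfrac12\|x-e\|^2-\chi(x-e)\langle b_m,x-e\rangle.$$

The second term has Hessian of norm $O(c_0)$. For small $c_0$, each $f_m$ is therefore $\frac12$-strongly convex and $\frac32$-smooth. Moreover, $\nabla f_m(0)=-e$ and $x^*=e+\frac1M\sum_mb_m$.

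Let $\mathcal P$ be a maximal subset of the ball of radius $c_0$ with pairwise distances greater than $4M\epsilon$. Comparing volumes gives $|\mathcal P|\ge(c_0/(4M\epsilon))^D$. Draw the $b_m$ independently and uniformly from $\mathcal P$.

**Information in the transcript.** Let $\Pi$ be the transcript and $\omega$ the collection of all random bits. Given $\omega$, the inputs that produce a given transcript form a product set. The $b_m$ are therefore independent given $(\Pi,\omega)$.

For $m\ge2$, the output is a function of $\Pi$, $\omega$ and $(b_j)_{j\ne m}$. When the output is correct, these data determine $b_m$. Fano's inequality gives

$$H(b_m\mid\Pi,\omega)=H\big(b_m\mid\Pi,\omega,(b_j)_{j\ne m}\big)\le1+p\log_2|\mathcal P|.$$

Transcripts are prefix-free, so their expected length is at least

$$H(\Pi\mid\omega)=I(b_1,\dots,b_M;\Pi\mid\omega)=\sum_m\big(\log_2|\mathcal P|-H(b_m\mid\Pi,\omega)\big).$$

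Dropping the nonnegative term $m=1$ proves the claim. □

## B Tricks

**Trick 17** (Hypercontractivity; Janson [1997], Chapter 5)**.** *If $W$ is a polynomial of degree at most two in a Gaussian vector and $p\ge2$, then $(\mathbb E|W|^p)^{1/p}\le(p-1)(\mathbb EW^2)^{1/2}$.*

**Trick 18** (Matrix Bernstein; Tropp [2012], Theorem 1.6)**.** *Let $Z_i$ be independent mean-zero $d_1\times d_2$ matrices with $\|Z_i\|\le\theta$. If $\sigma^2$ bounds both $\|\sum_i\mathbb EZ_iZ_i^\top\|$ and $\|\sum_i\mathbb EZ_i^\top Z_i\|$, then*

$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{\sigma^2+\theta s/3}\Big).$$

**Trick 19.** *For symmetric $U,V$ with $\|V\|\le1$,*

$$\operatorname{tr}\cosh(U+V)\le\operatorname{tr}\cosh U+\langle\sinh U,V\rangle+\|\cosh U\|_F\|V\|_4^2.$$

Apply the Golden–Thompson inequality $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ and the bound $e^V\preceq I+V+V^2$ to $(U,V)$ and to $(-U,-V)$. Average the results, and use Cauchy–Schwarz on the last term.

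**Trick 20.** *For symmetric $U,V$, the quantities $\operatorname{tr}\cosh U$ and $\|\cosh U\|_F$ change by a factor of at most $e^{\|U-V\|}$ when $U$ is replaced by $V$. Moreover,*

$$\|\sinh U-\sinh V\|_{4/3}\le2\|U-V\|_4\max\big(\|\cosh U\|_F,\|\cosh V\|_F\big).$$

The first claim follows from Weyl's eigenvalue inequality. For the second, write

$$e^U-e^V=\int_0^1e^{sU}(U-V)e^{(1-s)V}ds,$$

and apply Hölder's inequality with Schatten exponents $2/s$, $4$ and $2/(1-s)$. Do the same for $-U$ and $-V$, and use $\|e^{\pm U}\|_F\le2\|\cosh U\|_F$.
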